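# Stationary Density Estimation for Gaussian ARCH Models with Rough Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the stationary density of a nonparametric ARCH model of any fixed order $p$. We assume Gaussian errors, volatility bounded away from zero, polynomial mixing, and a finite moment of some positive order. If the log-volatility is Hölder continuous with any known positive exponent, our estimator satisfies a $\sqrt n$ functional central limit theorem on the whole real line. Among known moduli of continuity $\omega$ satisfying a mild regularity condition, the $\sqrt n$ rate is uniformly attainable if and only if $\omega$ is Hölder. When $M_n=\log n/\{2\log(1/\omega(n^{-1/p}))\}$ diverges, the estimator is asymptotically normal at each point, with error of order $M_n^{1/4}/\sqrt n$. It is then locally asymptotically minimax, constant included, around every bounded Lipschitz volatility. These results extend the main theorem of Hernandez-Bejarano and Zhao (2026), which concerns $p=1$ and twice differentiable volatility. We also show that their theorem needs an additional hypothesis: under its stated assumptions, no estimator is always $\sqrt n$-consistent.

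**JEL Codes:** C14; C22.

**Keywords:** Density estimation; Functional convergence; Local asymptotic minimax risk; Modulus of continuity; ARCH models.

## 1 Introduction

Since Engle (1982), autoregressive conditional heteroscedastic (ARCH) models have been a standard description of time series whose variability depends on their recent past. When no formula for that dependence is available, one can use the nonparametric model

$$Z_i=\sigma(X_i)e_i,\qquad X_i=(Z_{i-1},\dots,Z_{i-p}),\qquad e_i\overset{\text{i.i.d.}}{\sim}N(0,1),\tag{1}$$

with unknown $\sigma(\cdot)>0$. We observe $Z_{1-p},\dots,Z_n$ and wish to estimate the stationary density $f_\sigma$ of $Z_i$.

The Parzen–Rosenblatt estimator ignores (1) and converges more slowly than $n^{-1/2}$. Using the model can restore the parametric rate. This was done by Saavedra and Cao (2000) for moving averages, by Schick and Wefelmeyer (2007) for linear processes, and by Zhao (2010) and Truquet (2019) for parametric conditional means and variances. Schick and Wefelmeyer (2013) and Zhao and Hernandez-Bejarano (2026) treat nonparametric regression.

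The closest work is Hernandez-Bejarano and Zhao (2026), hereafter HZ. They start from the identity

$$f_\sigma(z)=\mathbb E\,\phi\big(z;\sigma^2(X_i)\big),\tag{2}$$

where $\phi(\cdot\,;v)$ is the $N(0,v)$ density, and plug in a kernel estimate of $\sigma^2$. Their Theorem 1 states a $\sqrt n$ functional central limit theorem (CLT) on bounded intervals. It assumes $p=1$, a twice continuously differentiable $\sigma$ bounded away from zero, geometric mixing, and more than two moments.

Our first aim is to obtain such a theorem for every order $p$ and every Hölder exponent, on the whole line, under weaker mixing and moment conditions. Our second and principal aim is to find the exact limit of this extension and the optimal accuracy beyond it. For a regular modulus of continuity $\omega$ of $\log\sigma^2$ (Assumption 3), the answer depends on

$$M_n=\frac{\log n}{2L_n},\qquad L_n=\log\frac1{\omega(n^{-1/p})}.\tag{3}$$

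The $\sqrt n$ rate is uniformly attainable exactly when $M_n$ is bounded. When $M_n\to\infty$, the optimal pointwise variance is an explicit multiple of $\sqrt{M_n}/n$. To our knowledge, this characterization, the rate and the constant are new.

Several of our tools come from earlier work. Our bias correction is the Gaussian scale case of projection on the Bhattacharyya basis [Waterman and Lindsay (1996)]. It has been developed as higher-order Neyman orthogonality by Mackey et al. (2018) and Bonhomme et al. (2026); see also Robins et al. (2008). That a fixed high order can compensate for a slow polynomial first step is known from this literature. Beyond Hölder continuity, we need an order that grows with $n$.

Our lower bound uses moment matching, as in Lepski et al. (1999) and Cai and Low (2011), on cells that receive boundedly many observations, as in Shen et al. (2020). For independent data, nearly parametric rates were obtained by Golubev and Levit (1996) for analytic densities. Kim (2014) used Hermite perturbations to obtain the squared $L^2$ rate $\sqrt{\log n}/n$ for normal location mixtures. Our impossibility result for smooth $\sigma$ is in the spirit of Ritov and Bickel (1990).

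Section 2 contains the results, with the Hölder case in Subsection 2.1 and general moduli in Subsection 2.2. Section 3 gives examples. All proofs are in Appendix A.

## 2 Main results

Write $v_i=\sigma^2(X_i)$, and let $\mathcal F_i$ be generated by $\{Z_j\}_{j\le i}$. The standard normal density and distribution function are $\phi$ and $\Phi$. The Hermite polynomials $H_k$ are normalized to be orthonormal in $L^2(\phi)$. On $\mathbb R^p$, $|\cdot|$ is the maximum norm.

### 2.1 Stationary density estimation for Hölder volatility

By (2), it suffices to estimate each $\phi(z;v_i)$ with very small bias. For an integer $m\ge1$ and a trial variance $w>0$, define

$$\psi_m(z;x,w)=\phi(z;w)\Big[1+\kappa_m\Big(\frac z{\sqrt w},\frac x{\sqrt w}\Big)\Big],\qquad \kappa_m(u,y)=\sum_{j=1}^mH_{2j}(u)H_{2j}(y).\tag{4}$$

If $Z\sim N(0,v)$, the mean of $\psi_m(z;Z,w)$ is the Taylor polynomial of degree $m$ of $v\mapsto\phi(z;v)$ at $w$. Where no good trial variance is available, we use the symmetrized sinc kernel

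$$S_\Lambda(z,x)=\frac1\pi\int_0^\Lambda\cos(tz)\cos(tx)\,dt.\tag{5}$$

The trial variances are computed from the past. Put

$$\varepsilon_n=\tfrac12(n\log n)^{-1/(2m+2)},\quad k_n=\lceil\varepsilon_n^{-2}\log^2n\rceil,\quad R_n=e^{\sqrt{\log n}},\quad h_n=R_n^2(k_n/n)^{1/p}.\tag{6}$$

Divide $[-R_n,R_n)^p$ into $\lceil 2R_n/h_n\rceil^p$ equal cubes. Call the index $i$ *trained* if $X_i$ lies in a cube that contains at least $k_n$ of $X_1,\dots,X_{i-1}$. In that case, let $\tilde v_i$ be $e^{\varepsilon_n}$ times the average of $Z_j^2$ over the first $k_n$ indices $j$ with $X_j$ in that cube. Our estimator is

$$\hat f_m(z)=\frac1n\sum_{i\text{ trained}}\psi_m(z;Z_i,\tilde v_i)+\frac1n\sum_{i\text{ not trained}}S_{\log n}(z,Z_i).\tag{7}$$

**Assumption 1.** (i) $\sigma$ is measurable, $\sigma\ge\sigma_0>0$, and $e_i$ is independent of $\mathcal F_{i-1}$. (ii) $\{Z_i\}$ is strictly stationary. For some $\beta>1$, $r>0$ and $A<\infty$, its strong mixing coefficients satisfy $\alpha_k\le Ak^{-\beta}$, and $\mathbb E|Z_0|^r\le A$.

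**Assumption 2.** For some $s\in(0,1]$ and $\gamma\ge0$,
$$|\log\sigma^2(x)-\log\sigma^2(y)|\le A(1+|x|)^\gamma|x-y|^s\quad\text{whenever }|x-y|\le1 .$$

Assumption 1 is weaker than the assumptions of HZ and allows infinite variance. Given Assumption 1, Assumption 2 holds with $s=1$ whenever $\sigma$ has a gradient of polynomial growth. The estimator does not use $\sigma_0,\beta,r,A$ or $\gamma$.

Let $C_0(\mathbb R)$ be the space of continuous functions vanishing at infinity, with the supremum norm.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix an integer $m>p/(2s)$. Then*

$$\sqrt n\,(\hat f_m-f_\sigma)\Rightarrow G\quad\text{in }C_0(\mathbb R),\tag{8}$$

*where $G$ is a centered Gaussian process with*

$$\operatorname{Cov}\{G(z),G(z')\}=\sum_{k\in\mathbb Z}\mathbb E[\xi_0(z)\xi_k(z')],\tag{9}$$

$$\xi_i(z)=\phi(z;v_i)-f_\sigma(z)+\phi(z;v_i)\,\kappa_m(z/\sqrt{v_i},e_i).\tag{10}$$

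For $m=1$, the last term in (10) equals $v_i\,\partial_v\phi(z;v_i)(e_i^2-1)$. Thus for $p=1$ and $s>1/2$, the estimator $\hat f_1$ has exactly the limit stated by HZ, now on all of $\mathbb R$. More lags or rougher volatility require a larger $m$ but do not change the rate. We do not claim that the covariance (9) is the smallest possible.

Assumption 2 limits how quickly $\sigma$ may oscillate far from the origin. HZ impose no such limit, although their proof uses bounds on the kernel estimate that are uniform over unbounded ranges. Some additional condition is unavoidable. For $p=1$, let
$$\mathcal S=\{\sigma\in C^\infty(\mathbb R):\ 1\le\sigma\le\sqrt2,\ \ \sigma=1\text{ on }[-1,1]\}.$$

**Proposition 1.** *Fix $z\in\mathbb R$.*

*(i) For every $\sigma\in\mathcal S$, model (1) has a stationary solution that is causal, is geometrically mixing and has all moments. It therefore satisfies the model assumptions of HZ. Nevertheless, for any estimators $T_n$ and any positive $b_n=o((\log n)^{1/4})$, there is a fixed $\sigma\in\mathcal S$ for which $\sqrt n\,\{T_n-f_\sigma(z)\}/b_n$ is not bounded in probability.*

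*(ii) Under Assumption 1 alone, with $\Lambda=\sqrt{2\log n}/\sigma_0$,*
$$n^{-1}\sum_{i=1}^nS_\Lambda(z,Z_i)-f_\sigma(z)=O_p\big((\log n)^{1/4}/\sqrt n\big).$$

Under the literal assumptions of HZ, with $\sigma_0$ known, the best rate that can be guaranteed is therefore $(\log n)^{1/4}/\sqrt n$.

### 2.2 Exact minimax risk beyond Hölder continuity

We now describe the range between Theorem 1 and Proposition 1.

**Assumption 3.** The function $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and vanishes only at $0$. The function $L(u)=\log\{1/\omega(e^{-u})\}$ is regularly varying at infinity.

Concavity gives $\omega(t)\ge\omega(1)t$ on $[0,1]$, so the index of $L$ lies in $[0,1]$. In (3) we always have $M_n=o(\log n)$. Moreover, $M_n$ is bounded if and only if $\omega(t)=O(t^s)$ as $t\to0$ for some $s>0$.

For fixed $\sigma_0,\beta,r,A$, let $\mathcal P(\omega)$ be the class of models that satisfy Assumption 1 and

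$$|\log\sigma^2(x)-\log\sigma^2(y)|\le A\,\omega(|x-y|)\quad\text{whenever }|x-y|\le1.\tag{11}$$

Define

$$W(z;w)=(1+\mathbf 1_{\{z=0\}})\frac{\phi(z;w)}{\pi\sqrt{2w}},\qquad V_\sigma(z)=\mathbb E\,W(z;v_i).\tag{12}$$

**Theorem 2.** *Let Assumption 3 hold with $M_n\to\infty$. Let $m=m(n)$ be the smallest integer $m\ge M_n$ for which the quantities in (6) satisfy $\omega(h_n)\le\varepsilon_n/L_n$. This integer exists for large $n$, and $m/M_n\to1$. For each fixed $z$, uniformly over $\mathcal P(\omega)$,*

$$\frac{\sqrt n\,\{\hat f_m(z)-f_\sigma(z)\}}{M_n^{1/4}\sqrt{V_\sigma(z)}}\Rightarrow N(0,1).\tag{13}$$

*The same holds with $V_\sigma(z)$ replaced by $\hat V(z)=n^{-1}\sum_{i\text{ trained}}W(z;\tilde v_i)$.*

Confidence intervals based on (13) need neither a bias estimate nor a long-run variance estimate. The choice of $m$ does use $\omega$, and we do not study adaptation to an unknown modulus.

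Neither the rate nor the constant in (13) can be improved, even locally. For a function $\sigma_*$, let $\mathcal N_n(\sigma_*)$ consist of the stationary models with $\sigma^2=\sigma_*^2(1+g)$, where
$$0\le g\le\omega(n^{-1/p}),\qquad |g(x)-g(y)|\le\omega(|x-y|)\quad\text{for all }x,y.$$

**Theorem 3.** *Let Assumption 3 hold with $M_n\to\infty$. Let $\sigma_*:\mathbb R^p\to(0,\infty)$ be Lipschitz, bounded, and bounded away from zero. For every $z\in\mathbb R$, every $t>0$ and all estimators $T_n$,*

$$\liminf_{n\to\infty}\sup_{\sigma\in\mathcal N_n(\sigma_*)}\mathbb P_\sigma\Bigg\{\frac{\sqrt n\,|T_n-f_\sigma(z)|}{M_n^{1/4}\sqrt{V_{\sigma_*}(z)}}>t\Bigg\}\ge2\Phi(-t).\tag{14}$$

*For the estimator of Theorem 2, the supremum converges to $2\Phi(-t)$.*

**Corollary 1.** *Let Assumption 3 hold, fix $z$, and let $A$ be sufficiently large. There exist estimators with $T_n-f_\sigma(z)=O_p(n^{-1/2})$ uniformly over $\mathcal P(\omega)$ if and only if $\omega(t)=O(t^s)$ as $t\to0$ for some $s>0$.*

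The role of $M_n$ can be explained as follows. The sample resolves $\sigma$ down to distances of about $n^{-1/p}$. Below that scale, the variance may fluctuate by a relative amount $\delta=\omega(n^{-1/p})$. The $j$th moment of these fluctuations matters as long as $\delta^j>n^{-1/2}$, that is, for $j<M_n$. Estimating the $j$th moment adds, on average, a variance of order $j^{-1/2}/n$. These contributions sum to order $\sqrt{M_n}/n$.

## 3 Examples

Table 1 evaluates the results for four moduli. Each satisfies Assumption 3 after a concave extension away from zero. In the last three rows, $\sqrt{M_n}\,V_\sigma(z)/n$ is the exact optimal variance in the sense of Theorem 3.

**Table 1:** Accuracy over $\mathcal P(\omega)$.

| $\omega(t)$ near $0$ | $M_n$, to first order | Order of the error |
|---|---|---|
| $t^s$, $0<s\le1$ | $p/(2s)$ | $n^{-1/2}$ |
| $t^{1/\log\log(1/t)}$ | $(p/2)\log\log n$ | $(\log\log n)^{1/4}n^{-1/2}$ |
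| $\exp\{-\log^a(1/t)\}$, $0<a<1$ | $p^a(\log n)^{1-a}/2$ | $(\log n)^{(1-a)/4}n^{-1/2}$ |
| $\log^{-a}(1/t)$, $a>0$ | $\log n/(2a\log\log n)$ | $(\log n/\log\log n)^{1/4}n^{-1/2}$ |

The number of lags affects at most the constant. The tuning sequences (6) were chosen to keep the proofs short, and we make no claim about their finite-sample performance.

## Appendix

## A Proofs

The constants $c,C>0$ do not depend on $n$ and may change from line to line. They do not depend on $m$, except where $m$ is fixed. For measures, $\|\cdot\|$ is the total variation norm. Put
$$a_j=\binom{2j}{j}4^{-j}=(\pi j)^{-1/2}+O(j^{-3/2}).$$
We use the following standard facts.

**(F1)** Let a centered stationary sequence have a finite moment of order $2+a$ and satisfy $\sum_k\alpha_k^{a/(2+a)}<\infty$, for some $a>0$. Then its autocovariances are absolutely summable, and it satisfies the CLT with their sum as variance [Ibragimov (1962)]. Also, the inequality $|\operatorname{Cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty$ gives, under Assumption 1,

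$$\operatorname{Var}\sum_{i=1}^ng(X_i)\le Cn\|g\|_\infty^2.\tag{15}$$

**(F2)** Let $d_{ni}$ be martingale differences with $\sum_i\mathbb Ed_{ni}^4\to0$, whose conditional variances sum to $V+o_p(1)$ for a constant $V$. Then $\sum_id_{ni}\Rightarrow N(0,V)$ [Hall and Heyde (1980), Corollary 3.1]. Chebyshev's inequality also gives $\sum_id_{ni}^2=V+o_p(1)$.

**(F3)** Uniformly for bounded $u$, we have $|H_k(u)|\le Ck^{-1/4}$ and
$$H_{2j}(u)=(-1)^j\sqrt{a_j}\,e^{u^2/4}\big\{\cos(u\sqrt{2j+1/2})+O(j^{-1/2})\big\}$$
[Szegő (1975), Section 8.22]. A polynomial $P$ of degree $d$ satisfies $\int P^4\phi\le9^d(\int P^2\phi)^2$ [Janson (1997), Chapter 5].

**(F4)** Suppose that, under $Q_{n,0}$ and for every $\theta\in\mathbb R$,
$$\log(dQ_{n,\theta}/dQ_{n,0})=\theta\Gamma_n-\theta^2V/2+o_p(1),\qquad \Gamma_n\Rightarrow N(0,V),\quad V>0.$$
Suppose also that real parameters $\nu_n(\theta)$ satisfy $r_n\{\nu_n(\theta)-\nu_n(0)\}\to V\theta$. Then, for all estimators $T_n$ and all $t>0$,
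$$\sup_{\Theta\text{ finite}}\liminf_n\max_{\theta\in\Theta}Q_{n,\theta}\{r_n|T_n-\nu_n(\theta)|>t\sqrt V\}\ge2\Phi(-t)$$
[van der Vaart and Wellner (1996), Theorem 3.11.5].

**Lemma 1.** *Let $u$ range over a bounded set.*

*(i) On $\mathbb R$, $|\phi H_{2j}|\le\sqrt{a_j}$ and $|(\phi H_{2j})'|\le\sqrt{(2j+1)a_j}$. For $|b|<1$,*

$$\phi(y;1+b)=\phi(y)\sum_{j\ge0}\sqrt{a_j}\,b^jH_{2j}(y),\qquad\int H_{2j}(y)\phi(y;1+b)\,dy=\sqrt{a_j}\,b^j.\tag{16}$$

*(ii) $\kappa_m(u,u)\le C\sqrt m$. For fixed $z$, uniformly in $w\ge\sigma_0^2$,*
$$m^{-1/2}\phi^2(z;w)\,\kappa_m(z/\sqrt w,z/\sqrt w)\to W(z;w)\quad\text{as }m\to\infty .$$

*(iii) For every function $\varrho$ with $0\le\varrho\le2$ and every sufficiently large $T$,*
$$\Big|\int\kappa_m^2(u,y)\varrho(y)\phi(y)\,dy-\kappa_m(u,u)\Big|\le C\sqrt m\,\Big(\sup_{|y|\le T}|\varrho(y)-1|+T^{-2}\Big).$$

*Proof.* (i) For $e\sim N(0,1)$, Fourier inversion gives
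$$\phi(y)H_{2j}(y)=(-1)^j\{2\pi(2j)!\}^{-1/2}\,\mathbb E[e^{2j}\cos(ye)].$$
Both bounds follow from $\mathbb Ee^{2j}=\sqrt{(2j)!\,a_j}$ and the Cauchy–Schwarz inequality. Expanding $\exp(-bt^2/2)$ in the Fourier integral of $\phi(y;1+b)$ gives the first identity in (16). Its series converges in $L^2(\phi)$, so orthonormality gives the second.

(ii) The bound follows from (i). By (F3),
$$\kappa_m(u,u)=\frac{e^{u^2/2}}{2\sqrt\pi}\sum_{j=1}^m\frac{1+\cos(2u\sqrt{2j+1/2})}{\sqrt{j+1/4}}+O(\log m).$$
For $u\ne0$, comparison with an integral shows that the cosine terms sum to $O(|u|^{-1}+\log m)$. Hence $\kappa_m(u,u)/\sqrt m\to e^{u^2/2}/\sqrt\pi$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$. At $u=0$ the limit is $2/\sqrt\pi$. This proves the claim on $\sigma_0^2\le w\le T$ for each $T$. For $w>T$, both sides are at most $C/T$.

(iii) Let $J(u,y)=\sum_{k=0}^{2m}H_k(u)H_k(y)$, so that $1+\kappa_m(u,y)=\{J(u,y)+J(-u,y)\}/2$. The Christoffel–Darboux formula and (F3) give
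$$\int(y-u)^2J^2(u,y)\phi(y)\,dy=(2m+1)\{H_{2m}^2(u)+H_{2m+1}^2(u)\}\le C\sqrt m .$$
Thus $\int_{|y|>T}\kappa_m^2\phi\le C\sqrt m/T^2$ when $T\ge2|u|$. Since $\int\kappa_m^2\phi=\kappa_m(u,u)$, the claim follows. □

Let $I_i$ be the indicator that $i$ is trained and $1\le\tilde v_i/v_i\le e^{2\varepsilon_n}$. It is $\mathcal F_{i-1}$-measurable. Define
$$d_i(z)=I_i\big\{\psi_m(z;Z_i,\tilde v_i)-\mathbb E[\psi_m(z;Z_i,\tilde v_i)\mid\mathcal F_{i-1}]\big\},\qquad \zeta_n=\frac1n\sum_{i=1}^n\mathbb P(I_i=0).$$

**Lemma 2.** *Let Assumption 1 hold, and let $m=m(n)\ge1$ be arbitrary. Suppose that $\log\sigma^2$ oscillates by at most $\varepsilon_n/2$ on each cube used in (7). Then $I_i=1$ for all trained $i$ with probability tending to one, and $\zeta_n=o(\log^{-2}n)$. Moreover,*

$$\hat f_m(z)-f_\sigma(z)=\frac1n\sum_{i=1}^n\{\phi(z;v_i)-f_\sigma(z)\}+\frac1n\sum_{i=1}^nd_i(z)+o_p(n^{-1/2})\tag{17}$$

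*uniformly in $z\in\mathbb R$. All statements are uniform over such models with given $\sigma_0,\beta,r,A$.*

*Proof.* For large $n$ there are at most $3^pn/(k_nR_n^p)$ cubes. Each accounts for at most $k_n$ untrained indices. By Markov's inequality, the expected fraction of untrained indices is therefore at most $3^pR_n^{-p}+pAR_n^{-r}$.

The times at which $X_i$ visits a given cube are predictable. The errors $e_i$ at these times are thus i.i.d. $N(0,1)$, where we append independent normal variables if the visits run out. The chi-square tail bound gives
$$\mathbb P\{|\log(\chi^2_{k_n}/k_n)|>\varepsilon_n/2\}\le2e^{-ck_n\varepsilon_n^2}\le2e^{-c\log^2n}.$$
Take a union bound over cubes and use the oscillation condition. Outside an event of probability $O(1/n)$, every trained $i$ has $|\log(\tilde v_i/v_i)-\varepsilon_n|\le\varepsilon_n$, so $I_i=1$. This proves the first two claims. Outside the same event, $\hat f_m=n^{-1}\sum_iY_i$, where
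$$Y_i(z)=I_i\psi_m(z;Z_i,\tilde v_i)+(1-I_i)S_{\log n}(z,Z_i).$$

If $I_i=1$, then $b=v_i/\tilde v_i-1$ satisfies $|b|\le\min(2\varepsilon_n,1-e^{-1})$. Lemma 1(i) gives
$$\sup_z\big|\mathbb E[Y_i(z)\mid\mathcal F_{i-1}]-\phi(z;v_i)\big|\le\sigma_0^{-1}\sum_{j>m}|b|^j\le C(2\varepsilon_n)^{m+1}=\frac C{\sqrt{n\log n}}.$$
If $I_i=0$, the same difference is at most $\int_{\log n}^\infty e^{-\sigma_0^2t^2/2}dt=O(1/n)$.

The conditionally centered sinc terms sum to $\pi^{-1}\int_0^{\log n}\cos(tz)N(t)\,dt$, where
$$N(t)=\sum_i(1-I_i)\{\cos(tZ_i)-e^{-v_it^2/2}\}.$$
This is a martingale sum with $\mathbb EN^2(t)\le n\zeta_n$. The supremum of the integral over $z$ therefore has expectation at most $\sqrt{n\zeta_n}\log n=o(\sqrt n)$. This proves (17). □

**Lemma 3.** *Consider chains in which $Z_i$, given the past, has density $q(X_i,\cdot)$. Suppose each $q(x,\cdot)$ is a mixture of centered normal densities with variances in a fixed compact subset of $(0,\infty)$. Then $X_i$ has a unique invariant law $\pi_q$. From any starting point, its law after $k$ steps is within $Ce^{-ck}$ of $\pi_q$. For two such chains,*
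$$\|\pi_q-\pi_{q'}\|\le C\int\|q(x,\cdot)-q'(x,\cdot)\|_{L^1}\,\pi_q(dx).$$

*Proof.* If $\underline v$ is the smallest permitted variance, then $q(x,\cdot)\ge c\,\phi(\cdot\,;\underline v)$. The $p$-step kernel of $X_i$ therefore satisfies Doeblin's condition. It contracts signed measures of mass zero by a fixed factor less than one, which gives the first two claims. For the one-step kernels $P$ and $P'$, the last claim follows from $\pi_q-\pi_{q'}=\sum_{k\ge0}\pi_q(P-P')P'^k$. □

**Lemma 4.** *Let $u$ range over a bounded set, and let $m\ge1$ and $0<\delta\le1/144$. There is a signed measure $\mu_u$ on $[0,\delta]$ whose moments $\mu_{u,j}=\int b^j\mu_u(db)$ satisfy*

$$\mu_{u,0}=0,\qquad\mu_{u,j}=H_{2j}(u)/\sqrt{a_j}\quad(1\le j\le m),\qquad|\mu_{u,j}|\le C(6\sqrt\delta)^j\quad(j>m),\tag{18}$$

*and $\|\mu_u\|\le C(36/\delta)^m$. For $0\le\lambda\le1$, the function $D_{u,\lambda}(y)=\int\phi(y;1+\lambda b)\,\mu_u(db)$ satisfies*

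$$\|D_{u,\lambda}\|_\infty+\int\frac{D_{u,\lambda}^2}\phi\le C\sqrt m,\qquad D_{u,1}(y)=\phi(u)\kappa_m(u,u)+O(1+m|y-u|).\tag{19}$$

*Also, $D_{u,1}/\phi-\kappa_m(u,\cdot)$ has norm at most $C$ in $L^2(\phi)$.*

*Proof.* Let $P(b)=\sum_jP_jb^j$ have degree at most $2m$, with $|P|\le1$ on $[0,\delta]$. The map $b\mapsto2b/\delta-1$ sends the disc $|b|\le\delta$ into the ellipse with foci $\pm1$ and semimajor axis $3$. Bernstein's growth inequality for polynomials gives $|P|\le(3+\sqrt8)^{2m}\le36^m$ on that disc. By Cauchy's estimate, $|P_j|\le36^m\delta^{-j}$.

Lemma 1(i) gives $|H_{2j}(u)|/\sqrt{a_j}\le C$. The functional $P\mapsto\sum_{j=1}^mP_jH_{2j}(u)/\sqrt{a_j}$ therefore has norm at most $C(36/\delta)^m$. The Hahn–Banach and Riesz theorems represent it by a measure $\mu_u$ of the same norm. The moments of order $0$ and of orders $m+1,\dots,2m$ vanish. For $j>2m$,
$$|\mu_{u,j}|\le C(36\delta)^m\delta^{j-2m}\le C(6\sqrt\delta)^j.$$
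This proves (18). By (16), $D_{u,\lambda}=\phi\sum_j\sqrt{a_j}\,\lambda^j\mu_{u,j}H_{2j}$. The remaining claims follow from orthonormality, the two bounds in Lemma 1(i), and $6\sqrt\delta\le1/2$. □

**A random volatility function.** Both lower bounds use the following construction. Fix $z$ and $\eta>0$. Let $m,\delta,\ell,\ell'$ depend on $n$ and satisfy

$$m\to\infty,\qquad\delta\le1/144,\qquad(36/\delta)^m\le\sqrt n,\qquad\ell^p\le n^{-1-\eta},\qquad\ell'/\ell\to0.\tag{20}$$

Partition $\mathbb R^p$ into a grid of cubes $Q$ with side $\ell$ and centers $x_Q$. Write $Q(x)$ for the cube containing $x$, and let $B$ be a union of cubes. Let $\sigma_*$ be bounded, bounded away from zero, and Lipschitz on $B$. Denote the invariant law of $X_i$ under $\sigma_*$ by $\pi_*$.

Choose a smooth $\lambda:\mathbb R^p\to[0,1]$ with Lipschitz constant at most $1/\ell'$. We require it to vanish outside $B$ and on cube boundaries, and to equal one at points of $B$ at distance at least $2\ell'$ from those boundaries. Put
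$$u_Q=z/\sigma_*(x_Q),\qquad\mu_Q=\phi(z;\sigma_*^2(x_Q))\,\mu_{u_Q},\qquad\tau_n=n^{-1/2}m^{-1/4}.$$
By (20), $\tau_n\|\mu_Q\|\le Cm^{-1/4}$. So for fixed $\theta\in\mathbb R$ and large $n$,
$$\Pi_{Q,\theta}=|\mu_Q|/\|\mu_Q\|+\theta\tau_n\mu_Q$$
is a probability measure on $[0,\delta]$. The prior $\Pi_\theta$ draws independent $b_Q\sim\Pi_{Q,\theta}$ and sets
$$\sigma^2(x)=\sigma_*^2(x)\{1+\lambda(x)b_{Q(x)}\}.$$

The *averaged chain* instead draws a fresh $b$ at every step. Its transition density is
$$q_\theta(x,y)=\int\phi\big(y;\sigma_*^2(x)\{1+\lambda(x)b\}\big)\,\Pi_{Q(x),\theta}(db).$$
Let $\pi_\theta$ be its invariant law and $\bar f_\theta(z)=\int q_\theta(x,z)\pi_\theta(dx)$.

Start either process from $\pi_*$, independently of the $b_Q$. If each $b_Q$ is drawn when $Q$ is first visited, the two processes can be coupled to coincide until some cube is visited twice.

In both processes, every $Z_i$ has a bounded conditional density given the past. For $i<j$, the event $Q(X_i)=Q(X_j)$ requires $|Z_{j-l}-Z_{i-l}|\le\ell$ for $l=1,\dots,p$. Successive conditioning gives the first bound in

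$$\mathbb P\{Q(X_i)=Q(X_j)\}\le C\ell^p,\qquad\mathbb P\{X_i\in B,\ \lambda(X_i)<1\}\le C\ell'/\ell.\tag{21}$$

The second bound holds, also under $\pi_\theta$, because each coordinate of $X_i$ has a bounded unimodal density.

**Lemma 5.** *Under (20), for each fixed $\theta$:*

*(i) $\bar f_\theta(z)-\bar f_0(z)=\theta n^{-1/2}m^{1/4}\big\{\int_BW(z;\sigma_*^2(x))\,\pi_\theta(dx)+o(1)\big\}$.*

*(ii) Under $\Pi_\theta$, $f_\sigma(z)-\bar f_\theta(z)=o_p(n^{-1/2})$.*

*Proof.* (i) For $x\in Q$,
$$(q_\theta-q_0)(x,y)=\theta\tau_n\,\frac{\phi(z;\sigma_*^2(x_Q))}{\sigma_*(x)}\,D_{u_Q,\lambda(x)}\Big(\frac y{\sigma_*(x)}\Big).$$
By (19) and the Cauchy–Schwarz inequality, its $L^1$ norm in $y$ is $O(\tau_nm^{1/4})$. Since $q_0$ is bounded, Lemma 3 gives
$$\bar f_\theta(z)-\bar f_0(z)=\int(q_\theta-q_0)(x,z)\,\pi_\theta(dx)+O(\tau_nm^{1/4}).$$
The integrand vanishes outside $B$ and is $O(\tau_n\sqrt m)$ on $B$. On $B$ we also have $|z/\sigma_*(x)-u_{Q(x)}|\le C\ell$, and (20) implies $m\ell\to0$. Where $\lambda(x)=1$, (19) and Lemma 1(ii) therefore show that the integrand equals $\theta\tau_n\sqrt m\{W(z;\sigma_*^2(x))+o(1)\}$, uniformly. The rest of $B$ has vanishing mass by (21).

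(ii) Let $N=\lceil\log^2n\rceil$. Put $F(\sigma)=\mathbb E_\sigma\phi(z;v_N)$ for the chain started from $\pi_*$, and let $\bar F$ be the corresponding expectation for the averaged chain. By Lemma 3, these differ from $f_\sigma(z)$ and $\bar f_\theta(z)$, respectively, by at most $Ce^{-cN}$. The coupling and (21) give $\mathbb E_{\Pi_\theta}F=\bar F+O(N^2\ell^p)$.

Now run two copies that are independent given $\sigma$. They can be coupled with two independent averaged chains unless two of the $2N$ states share a cube. That event has probability $O(N^2\ell^p)$, by (21) and because $X_i$ has a bounded density. Hence $\mathbb E_{\Pi_\theta}F^2=\bar F^2+O(N^2\ell^p)$. It follows that $\mathbb E_{\Pi_\theta}(F-\bar F)^2=O(N^2\ell^p)=o(1/n)$. □

**Proof of Theorem 1.** The oscillation of $\log\sigma^2$ on a cube is at most
$$CR_n^\gamma h_n^s=n^{-sm/\{(m+1)p\}+o(1)}.$$
Since $2ms>p$, this is $o(\varepsilon_n)$, and Lemma 2 applies.

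Let $\|g\|_H^2=\int(g^2+g'^2)$, so that $\|g\|_\infty\le\|g\|_H$. Both $\psi_m(z;x,w)$ and its derivative in $\log w$ are finite sums of terms $w^{-1/2}g(z/\sqrt w)P(x/\sqrt w)$. Here $g$ is a Schwartz function and $P$ is a polynomial of degree at most $2m$. For $w\ge\sigma_0^2$,

$$|w^{-1/2}g(z/\sqrt w)|+|\partial_z\{w^{-1/2}g(z/\sqrt w)\}|\le C/(1+|z|).\tag{22}$$

Also, $|Z_i|/\sqrt w\le|e_i|$ for $w\ge v_i$. When $I_i=1$, we therefore have
$$\|\psi_m(\cdot\,;Z_i,\tilde v_i)-\psi_m(\cdot\,;Z_i,v_i)\|_H\le C\varepsilon_n(1+|e_i|^{2m}).$$

Let $d_i^*(z)$ be the last term in (10). It is a martingale difference with $\mathbb E(\|d_i^*\|_H^2\mid\mathcal F_{i-1})\le C$. By orthogonality,
$$\mathbb E\Big\|n^{-1/2}\sum_i(d_i-d_i^*)\Big\|_H^2\le C(\varepsilon_n^2+\zeta_n)\to0 .$$
Together with (17), this gives $\sqrt n(\hat f_m-f_\sigma)=G_n+o_p(1)$ in the supremum norm, where $G_n=n^{-1/2}\sum_i\xi_i$.

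Each $\xi_i(z)$ is a function of $(Z_{i-p},\dots,Z_i)$ and has all moments. Since $\beta>1$, (F1) and the Cramér–Wold device give finite-dimensional convergence with covariance (9).

For tightness, apply (15) to the bounded part of $\xi_i$ and orthogonality to $d_i^*$. By (22),
$$\mathbb E\{G_n^2(z)+G_n'^2(z)\}\le C/(1+z^2).$$
Furthermore,
$$|G_n(z)-G_n(z')|^2\le|z-z'|\,\|G_n\|_H^2,\qquad\sup_{|z|\ge T}G_n^2(z)\le\int_{|z|\ge T}(G_n^2+G_n'^2).$$
We have $\mathbb E\|G_n\|_H^2\le C$, and the last integral has expectation at most $C/T$. The Arzelà–Ascoli theorem gives tightness in $C_0(\mathbb R)$. □

**Proof of Proposition 1.** (i) For $\sigma\in\mathcal S$, Lemma 3 gives stationarity and geometric mixing. All moments are finite because $\sigma$ is bounded. If $|e_j|\le1/2$, then $|Z_j|\le1$, so $Z_{j+1}=e_{j+1}$. Such a $j<i$ exists almost surely. Hence $Z_i$ is a function of $\{e_j\}_{j\le i}$, which is causality.

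Suppose that $\sqrt n\{T_n-f_\sigma(z)\}/b_n=O_p(1)$ for every $\sigma\in\mathcal S$. The set $\mathcal S$ is completely metrizable under locally uniform convergence of all derivatives. It is the union over $K\in\mathbb N$ of the sets
$$\mathcal S_K=\big\{\sigma\in\mathcal S:\ \mathbb P_\sigma(\sqrt n|T_n-f_\sigma(z)|>Kb_n)\le1/10\ \text{ for all }n\ge K\big\}.$$
By Lemma 3, dominated convergence and Scheffé's lemma, $f_\sigma(z)$ is continuous in $\sigma$, and so is the law of the sample in total variation. Each $\mathcal S_K$ is then closed by Fatou's lemma. By Baire's theorem, some $\mathcal S_K$ has an interior point. For some integer $R\ge1$, it therefore contains every member of $\mathcal S$ that agrees with that point on $[-R,R]$. Choose such a member $\sigma_*$ that equals one on $B=[R+1,R+2)$.

Apply the construction with
$$\delta=1/144,\qquad m=\lfloor\log n/(2\log5184)\rfloor,\qquad\ell=n^{-3},\qquad\ell'=n^{-4}.$$
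Condition (20) holds, and the priors are supported in $\mathcal S_K$.

By Lemma 3, starting the chain from $\pi_*$ at $\lceil\log^2n\rceil$ steps before the sample changes the law of the sample by $o(1)$. By (21), some cube is then visited twice with probability $O(1/n)$. So the prior-averaged law of the sample is within $o(1)$ of its law under the averaged chain.

Since $\phi(y;1+\lambda b)\ge\phi(y)/2$, (19) bounds the chi-square divergence of $q_\theta(x,\cdot)$ from $q_0(x,\cdot)$ by $C\theta^2/n$. The Kullback–Leibler divergence between the two averaged chains is thus at most $C\theta^2$. Fix $\theta>0$ so small that, by Pinsker's inequality, the error probabilities of any test between them sum to at least $1/2$.

On the other hand, $\pi_\theta(B)\ge c$, so Lemma 5(i) gives
$$\bar f_\theta(z)-\bar f_0(z)\ge c(\log n)^{1/4}/\sqrt n.$$
Consider the test that compares $T_n$ with the midpoint of these two values. By Lemma 5(ii) and the definition of $\mathcal S_K$, its error probabilities sum to at most $1/5+o(1)$. This is a contradiction.

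(ii) The conditional mean of $S_\Lambda(z,Z_i)$ is $\phi(z;v_i)+O(1/n)$. Its conditional variance is at most $C\int S_\Lambda^2(z,x)\,dx\le C\Lambda$. The claim follows from (15) and martingale orthogonality. □

**Proof of Theorem 2.** Fix $\eta>0$ and consider the integer $\lceil(1+\eta)M_n\rceil$. For this order,
$$\log(1/\varepsilon_n)\sim L_n/(1+\eta),\qquad k_n=n^{o(1)},\qquad h_n=n^{-1/p+o(1)}.$$
Regular variation gives $\log\{1/\omega(h_n)\}\sim L_n$. Hence $\omega(h_n)\le\varepsilon_n/L_n$ for large $n$. As $\eta$ is arbitrary, $m(n)$ exists and $m\sim M_n$. In particular, $m=o(\log n)$ and $\varepsilon_n\to0$. Since $L_n\to\infty$, (11) shows that Lemma 2 applies throughout $\mathcal P(\omega)$.

It suffices to prove (13) along an arbitrary sequence of models in $\mathcal P(\omega)$. The moment bound makes the laws of $v_i$ tight, so $V_\sigma(z)$ is bounded above and away from zero. Passing to a subsequence, assume that it converges. By (15), the first average in (17) is $O_p(n^{-1/2})$ and is negligible.

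Suppose $I_i=1$. Given $\mathcal F_{i-1}$, the variable $Z_i/\sqrt{\tilde v_i}$ is centered normal with variance in $[e^{-2\varepsilon_n},1]$. Its density divided by $\phi$ is at most $e^{\varepsilon_n}\le2$ and tends to one uniformly on compact sets. The conditional mean of $\psi_m(z;Z_i,\tilde v_i)$ is bounded, by the proof of Lemma 2. Parts (ii) and (iii) of Lemma 1 give, uniformly in $i$,
$$m^{-1/2}\,\mathbb E[d_i^2(z)\mid\mathcal F_{i-1}]=I_iW(z;\tilde v_i)+o(1)=I_iW(z;v_i)+o(1).$$
The last step uses that $W(z;w)$ is Lipschitz in $\log w$ for $w\ge\sigma_0^2$. By (15) and $\zeta_n\to0$, the average over $i$ is $V_\sigma(z)+o_p(1)$. The same reasoning gives $\hat V(z)=V_\sigma(z)+o_p(1)$.

Finally, (F3) gives $\mathbb Ed_i^4(z)\le C\,81^mm$. Therefore
$$\frac1{n^2m}\sum_i\mathbb Ed_i^4(z)\le\frac{C\,81^m}n\to0 .$$
Applying (F2) to $n^{-1/2}m^{-1/4}d_i(z)$ proves both assertions. □

**Proof of Theorem 3.** Write $V=V_{\sigma_*}(z)$. By Lemma 3, the sets $\mathcal N_n(\sigma_*)$ lie in a single class $\mathcal P(\omega)$, and $V_\sigma(z)\to V$ uniformly over them. The attainment claim thus follows from Theorem 2. It remains to prove (14).

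*Step 1: the priors.* Fix $\eta\in(0,1/3)$. Use the construction with $B=\mathbb R^p$ and
$$\ell=n^{-(1+\eta)/p},\qquad\ell'=n^{-(1+2\eta)/p},\qquad\delta=\omega(\ell'),\qquad m=\lfloor(1-3\eta)M_n\rfloor .$$
The index of $L$ is at most one, so $\log(1/\delta)\le(1+2\eta+o(1))L_n$. Also, $36^m=n^{o(1)}$ and $(1-3\eta)(1+2\eta)<1$. Hence (20) holds for large $n$.

The function $g(x)=\lambda(x)b_{Q(x)}$ takes values in $[0,\delta]$. By concavity and monotonicity of $\omega$,
$$|g(x)-g(y)|\le\delta\min(1,|x-y|/\ell')\le\omega(|x-y|).$$
The priors are therefore supported in $\mathcal N_n(\sigma_*)$.

Let $\mathbb Q_\theta$ be the prior-averaged law of the sample when $X_1\sim\pi_*$. By Lemma 3, this change of initial law alters each $\mathbb P_\sigma$ by at most $C\delta=o(1)$ in total variation.

*Step 2: the likelihood ratio.* Put $y_i=Z_i/\sigma_*(X_i)$ and
$$F_{Q,i}(b)=\prod_{1\le j\le i:\,X_j\in Q}\frac{\phi(y_j;1+\lambda(X_j)b)}{\phi(y_j)},\qquad U_{Q,i}=\frac{\int F_{Q,i}\,d\mu_Q}{\int F_{Q,i}\,d\Pi_{Q,0}} .$$
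Independence of the $b_Q$ gives

$$\frac{d\mathbb Q_\theta}{d\mathbb Q_0}=\prod_Q(1+\theta\tau_nU_{Q,n}).\tag{23}$$

Through Step 4 we work under $\mathbb Q_0$. The variable $U_{Q,i}$ is the posterior mean of $(d\mu_Q/d\Pi_{Q,0})(b_Q)$ at time $i$. It is therefore a martingale, with $U_{Q,0}=0$ and $|U_{Q,i}|\le\|\mu_Q\|\le C\sqrt n$. At time $i$, only the term with $Q=Q(X_i)$ changes. Denote its increment by $\Delta_i$. The $\Delta_i$ are martingale differences, and $\sum_QU_{Q,n}=\sum_i\Delta_i$.

*Step 3: repeated visits are negligible.* If a cube is visited $pk$ times, then $k$ of these visits are at least $p$ periods apart. Conditioning as in (21), the probability that this happens for some cube is at most
$$n^k(C\ell^p)^{k-1}=O(n^{1-\eta(k-1)}).$$
Given $\sigma$ and the past, each $y_i$ is centered normal with variance at most $2$. So there are a fixed $K$ and an event $E_n$ of probability $1-O(n^{-3})$ on which no cube has more than $K$ visits and $\max_i|y_i|\le4\sqrt{\log n}$.

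Fix $\rho\in(0,1/2]$ with $16K\rho<\eta/4$. For complex $b$ with $|b|\le\rho$,
$$\Big|\frac{\phi(y;1+b)}{\phi(y)}\Big|=\Big|(1+b)^{-1/2}\exp\frac{by^2}{2(1+b)}\Big|\le2e^{\rho y^2}.$$
On $E_n$, Cauchy's estimate bounds the $j$th Taylor coefficient of $F_{Q,i}$ by $2^Kn^{16K\rho}\rho^{-j}$. We also have $F_{Q,i}\ge2^{-K}$ on $[0,\delta]$. Now use (18), $\delta\to0$ and $m=o(\log n)$. On $E_n$, for large $n$,

$$\max_{Q,i}|U_{Q,i}|\le Cn^{16K\rho}\Big\{\sum_{j\le m}\rho^{-j}+\sum_{j>m}(6\sqrt\delta/\rho)^j\Big\}\le n^{\eta/4}.\tag{24}$$

Call $i$ a *repeat* if $Q(X_i)$ was visited earlier. This event is $\mathcal F_{i-1}$-measurable. By (21), the expected number of repeats is at most $Cn^{1-\eta}$. Using (24) on $E_n$ and $|\Delta_i|\le C\sqrt n$ elsewhere, we obtain

$$\mathbb E\sum_{i\text{ repeat}}\Delta_i^2=o(n),\qquad\sum_QU_{Q,n}^2-\sum_i\Delta_i^2=o_p(n).\tag{25}$$

For the second relation, note that only cubes with at least two visits contribute.

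*Step 4: local asymptotic normality.* At a first visit to $Q$, the conditional density of $y_i$ is
$$p_i(y)=\int\phi(y;1+\lambda(X_i)b)\,\Pi_{Q,0}(db),$$
and
$$\Delta_i=\phi(z;\sigma_*^2(x_Q))\,D_{u_Q,\lambda(X_i)}(y_i)/p_i(y_i).$$
The ratio $\phi/p_i$ is at most $2$. It tends to one uniformly on compact sets because $\delta\to0$. By Lemma 4, $m^{-1/2}\mathbb E(\Delta_i^2\mid\mathcal F_{i-1})$ is bounded. When $\lambda(X_i)=1$, Lemma 4 and parts (ii) and (iii) of Lemma 1 show that it equals $W(z;\sigma_*^2(X_i))+o(1)$, uniformly.

Applying Lemma 3 conditionally on $\sigma$ gives $n^{-1}\sum_iW(z;\sigma_*^2(X_i))=V+o_p(1)$. With (21) and (25), this yields
$$\tau_n^2\sum_i\mathbb E(\Delta_i^2\mid\mathcal F_{i-1})=V+o_p(1),\qquad\tau_n^2\sum_i\mathbb E\Delta_i^2\le C.$$
Since $\tau_n|\Delta_i|\le Cm^{-1/4}$, the fourth-moment condition in (F2) holds. Hence, by (F2) and (25),
$$\Gamma_n:=\tau_n\sum_QU_{Q,n}\Rightarrow N(0,V),\qquad\tau_n^2\sum_QU_{Q,n}^2=V+o_p(1).$$
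We also have $\tau_n\max_Q|U_{Q,n}|\to0$. Expanding the logarithm of (23) gives
$$\log(d\mathbb Q_\theta/d\mathbb Q_0)=\theta\Gamma_n-\theta^2V/2+o_p(1).$$

*Step 5: conclusion.* Lemma 3 gives $\|\pi_\theta-\pi_*\|\le C\delta$. By Lemma 5(i),
$$\sqrt n\,m^{-1/4}\{\bar f_\theta(z)-\bar f_0(z)\}\to V\theta.$$
So (F4) applies with $\nu_n(\theta)=\bar f_\theta(z)$ and $r_n=\sqrt n\,m^{-1/4}$.

Fix $t'>t(1-3\eta)^{-1/4}$, and recall that $m/M_n\to1-3\eta$. By Step 1 and Lemma 5(ii), for each fixed $\theta$ the probability
$$\mathbb Q_\theta\{r_n|T_n-\bar f_\theta(z)|>t'\sqrt V\}$$
is at most the supremum in (14) plus $o(1)$. By (F4), the left side of (14) is at least $2\Phi(-t')$. Letting $\eta\to0$ and $t'\to t$ completes the proof. □

**Proof of Corollary 1.** Suppose $\omega(t)=O(t^s)$, where we may take $s\le1$. Fix $m>p/(2s)$. As in the proof of Theorem 1, Lemma 2 applies uniformly over $\mathcal P(\omega)$. Both averages in (17) have variance $O(1/n)$ uniformly, so $\hat f_m(z)$ has the required rate.

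Otherwise, $M_n\to\infty$ along a subsequence. The proof of (14) applies unchanged along that subsequence. Take $\sigma_*\equiv\sigma_0$. By Lemma 3, $\mathcal N_n(\sigma_*)\subset\mathcal P(\omega)$ when $A$ is large enough. Letting $t\to0$ in (14) shows that, for all estimators $T_n$ and every $K<\infty$,
$$\limsup_{n\to\infty}\ \sup_{\mathcal P(\omega)}\mathbb P_\sigma\{\sqrt n\,|T_n-f_\sigma(z)|>K\}=1.\qquad□$$
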